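# How much can adaptive ordinal peer grading get out of imperfect graders?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal peer grading, students rank small bundles of exam papers, and their rankings are combined into a ranking of the whole class. We ask how accurate the outcome can be when the graders make mistakes and each bundle may be chosen after seeing the earlier reports. Fix any bundle size and any noise model in which every ranking is possible and every pair is ordered correctly more often than not. We prove that, when each student in a large population grades $r$ bundles, the smallest possible expected fraction of misordered pairs is $e^{-(\Gamma+o(1))r}$, where $\Gamma$ is the value of an explicit small linear program. The program weighs the Shannon capacity of a grader against the evidence that she provides about badly misplaced papers. The exponent always lies between half the capacity and the capacity. It equals the capacity for Mallows graders, and the factor of one half cannot be improved in general.

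## 1 Introduction

An online course with tens of thousands of students cannot pay experts to read every essay or proof. It can ask the students to do so. Since students are more reliable at comparing papers than at scoring them, a popular proposal is *ordinal peer grading*, in which each student ranks a bundle of $k$ exam papers [Raman and Joachims 2014].

Caragiannis, Krimpas, and Voudouris [2015] proved that, with perfect graders and suitable bundles, Borda's rule misorders an $O(1/k)$ fraction of the pairs. In the paper that is our starting point [Caragiannis et al. 2016], they turned to imperfect graders. For a very large population with known grading behaviour, they showed how to compute the best rule among those that judge a paper by its *type*, the list of ranks it received. They asked for a theory that identifies optimal performance for broader classes of rules.

We study the limit of this question. We allow every aggregation rule and every way of forming the bundles, including ways that depend on earlier reports. Adaptivity is natural on an online platform, and it changes the scale of the answer. When bundles are fixed in advance, a paper can be moved anywhere between two consecutive papers that it meets without affecting the data. The error then decays only polynomially in the number $r$ of bundles per student; see Mao et al. [2018] for pairwise comparisons. With adaptive bundles it decays exponentially. **We determine the exponent for every bundle size and for general noise.**

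Two obstacles shape the answer. To reach error $\varepsilon$, a scheme must *learn* about $\ln(1/\varepsilon)$ nats per paper. It must also *verify* its conclusions, because even a fraction $\varepsilon$ of grossly misplaced papers uses up the whole error allowance. We show that verification needs $2\ln(1/\varepsilon)$ nats of evidence that a paper is not much better than it seems, and as many that it is not much worse. Either obstacle can be the binding one. Our scheme meets all three requirements with the same bundles, so their costs do not add up.

The closest earlier results concern pairwise comparisons or perfect graders. Feige et al. [1994] gave order-optimal noisy searching and sorting. Gu and Xu [2023] found the sharp constant for exact sorting with noisy pairwise comparisons, which is the *sum* of a learning cost and a verification cost. The distinction between these costs goes back to feedback communication [Burnashev 1976]. For perfect graders, Beigel and Gill [1990] determined the number of bundles needed for sorting within a factor of about four. To the best of our knowledge, the optimal exponent for noisy rankings of $k\ge 3$ papers was not known.

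Our scheme borrows two ideas. One is to confirm a tentative answer cheaply and redo the rare failures [Yamamoto and Itoh 1979]. The other is that a large family of random variables contains a nearly exchangeable tuple. This was used for linear extensions of posets by Komlós [1990] and, for $k$-tuples, by Aires and Kahn [2025]. The main difficulty is that the bundles chosen for learning must also give almost every paper its share of evidence at every scale. We achieve this by grouping the papers according to a suitable notion of type.

Our result identifies a fundamental limit. It is asymptotic in $r$, and the scheme needs a very large population.

Section 2 presents the model. Section 3 states the main theorem, proves the lower bound on the error, and evaluates the exponent. Section 4 presents and analyses the scheme. Section 5 lists open problems, and two auxiliary lemmas are proved in the appendix.

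## 2 Preliminaries

There are $n$ students, each with one exam paper. Paper $v$ has a position $X_v$, and the positions are independent and uniform in $[0,1]$. Smaller is better, and the *ground truth* is the ranking by position. Logarithms are natural. We write $H$, $I$, and $\mathrm{KL}$ for entropy, mutual information, and relative entropy.

### 2.1 Distributing the exam papers adaptively

A *bundle* is a set of $k\ge2$ papers. A *scheme with workload $r$* hands out at most $rn$ bundles one at a time, choosing each on the basis of the earlier reports. It then outputs a ranking of all papers. Its *error* is the expected fraction of pairs that it misorders; this is the complement of the all2all objective of Caragiannis et al. [2016]. Let $\mathrm{err}_n(r)$ be the smallest possible error.

We do not require all papers to be graded equally often. Our scheme uses at most $r(n-k)$ bundles. Hence each bundle can go to a student whose paper is not in it and who has graded fewer than $r$ bundles so far.

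### 2.2 Modelling the graders

The true ranking of a bundle $B$ is a bijection $\rho:B\to[k]$. The grader reports $\pi\circ\rho$, where the permutation $\pi$ of $[k]$ is drawn afresh from a known distribution $\mu$, the *noise model*. We write $\mu_\rho$ for the law of the report. The noise matrix of Caragiannis et al. consists of the marginals $\Pr[\pi(j)=i]$.

Throughout, we assume that

- $\mu(\pi)>0$ for every $\pi$, and
- $\Pr[\pi(i)<\pi(j)]>1/2$ for all $i<j$.

Let $\kappa=\max_\pi\ln(1/\mu(\pi))$. The log-likelihood ratio of a single report under any two hypotheses lies in $[-\kappa,\kappa]$.

### 2.3 What a single bundle is worth

The *capacity* of a grader is $C=\ln k!-H(\mu)$.

A scheme may fill part of a bundle with papers known to be excellent or very poor. The other papers then occupy a *window* $W=\{a,\dots,b\}\subseteq[k]$ of true ranks. We attach three numbers to each window.

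Let $\nu$ be the average of $\mu_{\rho'}$ over the $|W|!$ rankings $\rho'$ obtained from $\rho$ by permuting the papers in the window. Define
$$C_W=\mathrm{KL}(\mu_\rho\|\nu).$$
By symmetry this does not depend on $\rho$, and it equals $H(\nu)-H(\mu)$. Thus $C_W\le C_{[k]}=C$.

Let $\rho^{v\to i}$ be obtained from $\rho$ by moving paper $v$ to rank $i$ and keeping the order of the others. For $j=\rho(v)$, the number
$$d(j,i)=\mathrm{KL}(\mu_\rho\|\mu_{\rho^{v\to i}})$$
depends only on $j$ and $i$. Define
$$V_W^\uparrow=\sum_{j\in W}d(j,a),\qquad V_W^\downarrow=\sum_{j\in W}d(j,b).$$
These measure the total evidence that the papers in the window are not much better, or not much worse, than they really are. For the empty window, all three numbers are zero.

## 3 The error exponent and its analysis

With $\lambda$ ranging over probability distributions on windows, define
$$\Gamma=\max_\lambda\ \min\Big\{\sum_W\lambda_WC_W,\ \ \frac12\sum_W\lambda_WV_W^\uparrow,\ \ \frac12\sum_W\lambda_WV_W^\downarrow\Big\}.$$

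**Theorem 1.** *For every $\delta>0$, every sufficiently large $r$, and every $n$ that is sufficiently large in terms of $r$,*
$$e^{-(\Gamma+\delta)r}\le \mathrm{err}_n(r)\le e^{-(\Gamma-\delta)r}.$$

Suppose that moving a paper farther is never harder to detect, i.e., $d(j,i)$ does not decrease as $i$ moves away from $j$. Then the full window dominates all others, and the formula becomes
$$\Gamma=\min\big\{C,\ V_{[k]}^\uparrow/2,\ V_{[k]}^\downarrow/2\big\}.$$

### 3.1 No scheme can do better

*Proof of the lower bound in Theorem 1.* Let $L=(\Gamma+\delta)r$ and $\varepsilon=e^{-L}$. Suppose that some scheme has error at most $\varepsilon$. We may assume that it is deterministic.

Let $\hat x_v$ be the output rank of $v$ divided by $n$, and let $\varepsilon_v=\mathbb E|\hat x_v-X_v|$. The total displacement between two rankings is at most twice the number of pairs on which they disagree [Diaconis and Graham 1977]. Also, the true rank of $v$ divided by $n$ is at expected distance $O(n^{-1/2})$ from $X_v$. So, for large $n$,
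$$\frac1n\sum_v\varepsilon_v\le2\varepsilon. \tag{1}$$

Fix an integer $h\ge3$. For $\eta\in\{2^{-h-1},\dots,2^{-2h}\}$, consider the two *zones* $[\eta,2\eta)$ and $(1-2\eta,1-\eta]$. Zones for different $\eta$ are disjoint. We can therefore fix $\eta$ so that, in expectation, at most $krn/h$ bundles contain a paper from its zones.

Call a paper *central* if $X_v\in[\eta,1-\eta]$. The true ranks of the central papers of a bundle form a window. Let $nr_W$ be the expected number of bundles with window $W$, so that $\sum_Wr_W\le r$.

*Learning.* Let $\mathcal R$ be the sequence of reports, and let $\mathcal E$ specify the non-central papers and their positions. Given $\mathcal E$ and the earlier reports, the true ranking of the next bundle is known up to a permutation of its window $W$. The information in its report is thus at most $\mathrm{KL}(\mu_\rho\|\nu)=C_W$. By the chain rule,
$$I(X;\mathcal R\mid\mathcal E)\le n\sum_Wr_WC_W.$$

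Given $\mathcal E$, the central positions are independent and uniform in $[\eta,1-\eta]$. Hence $I(X;\mathcal R\mid\mathcal E)\ge\sum_vI(X_v;\mathcal R\mid\mathcal E)$. A random variable with mean absolute value $s$ has differential entropy at most $\ln(2es)$. Applying this to $X_v-\hat x_v$, and using Jensen's inequality and (1), we get
$$\sum_Wr_WC_W\ge(1-2\eta)\ln\frac{(1-2\eta)^2}{4e\varepsilon}=(1-2\eta)L-O(1). \tag{2}$$

*Verification.* Fix a paper $v$. Draw $X$ conditioned on $X_v\in[3\eta,1-3\eta]$. Independently, draw $X_v'$ uniformly from $(1-2\eta,1-\eta]$. Let $P_v$ be the law of $(X,X'_v,\mathcal R)$ when the scheme runs on $X$. Let $P_v'$ be its law when the scheme runs with $X'_v$ in place of $X_v$.

Consider the event $F_v=\{|\hat x_v-X_v|\le L\varepsilon\}$. By (1) and Markov's inequality, the average over $v$ of $P_v(F_v)$ is $1-O(1/L)$.

Under $P'_v$, the event $F_v$ requires two unlikely things. First, for large $r$, it requires $|\hat x_v-X'_v|\ge\eta/2$. The run is an ordinary run conditioned on an event of probability $\eta$, so this has probability at most $2\varepsilon_v/\eta^2$. Second, $X_v$ is now independent of the run, and it must fall within $L\varepsilon$ of $\hat x_v$. This has conditional probability at most $4L\varepsilon$. So the average of $P'_v(F_v)$ is at most $16L\varepsilon^2/\eta^2$.

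Data processing and the convexity of relative entropy now give, for fixed $h$,
$$\frac1n\sum_v\mathrm{KL}(P_v\|P'_v)\ge2L-O(\ln L).$$

By the chain rule, $\mathrm{KL}(P_v\|P'_v)$ is the $P_v$-expectation of $\sum_{B\ni v}d(j_B,j'_B)$. Here $j_B$ and $j'_B$ are the ranks of $v$ in $B$ when its position is $X_v$ and $X'_v$, respectively. If $B$ has no paper in a zone, then $j'_B$ is the last rank of the window of $B$. Otherwise, the term is at most $\kappa$. Summing over $v$ and removing the conditioning on $X_v$, we obtain
$$\sum_Wr_WV_W^\downarrow+\frac{\kappa k^2r}{h}\ge(1-6\eta)\big(2L-O(\ln L)\big). \tag{3}$$
The other zone gives the same inequality for $V^\uparrow$.

By the definition of $\Gamma$, inequalities (2) and (3) imply
$$r\Gamma\ge(1-6\eta)(\Gamma+\delta)r-\kappa k^2r/h-O(\ln r).$$
Since $\eta<2^{-h}$, this is false when $h$ and then $r$ are large. ∎

### 3.2 The exponent is at least half the capacity

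**Theorem 2.**

1. *For every noise model, $C/2\le\Gamma\le C$.*
2. *For Mallows graders, i.e., $\mu(\pi)\propto e^{-\phi\,\mathrm{inv}(\pi)}$ where $\phi>0$ and $\mathrm{inv}$ counts inversions, $\Gamma=C$.*
3. *The infimum of $\Gamma/C$ over all bundle sizes and noise models is $1/2$.*

*Proof.* (1) The upper bound follows from $C_W\le C$. For the lower bound, we show that $V^\downarrow_{[k]}\ge C$; the other direction is symmetric.

Fix a bundle $B$ and a report $y$. For $x$ uniform in $[0,1]^B$ with ranking $\rho(x)$, let $f(x)=k!\,\mu_{\rho(x)}(y)$. Then $\mathbb Ef=1$ and $\mathbb E[f\ln f]=C$. We use the subadditivity of entropy together with its variational formula [Boucheron et al. 2013, Chapter 4]: for any positive functions $f_v$ that do not depend on $x_v$,
$$\mathbb E[f\ln f]\le\sum_{v\in B}\mathbb E\big[f\ln(f/f_v)-f+f_v\big].$$
Let $f_v$ be $f$ with $x_v$ set to $1$. The logarithmic terms then sum to $V^\downarrow_{[k]}$. Moving a random paper to the end of a uniformly random ranking leaves it uniformly random. So $\sum_v\mathbb Ef_v=k$, and the remaining terms cancel.

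(2) Moving rank $j$ to the end reverses exactly the pairs $(j,i)$ with $i>j$. Hence $d(j,k)=\phi\sum_{i>j}(2\Pr[\pi(j)<\pi(i)]-1)$. With $U$ denoting the uniform distribution on permutations,
$$V^\downarrow_{[k]}=2\phi\,(\mathbb E_U\mathrm{inv}-\mathbb E_\mu\mathrm{inv})=2\big(\mathrm{KL}(\mu\|U)+\mathrm{KL}(U\|\mu)\big)\ge2C.$$
The same holds for $V^\uparrow_{[k]}$.

(3) Consider graders whose only skill is a slight ability to spot very poor papers. Let $g_j=(1-k^{-1/2})^{k-j}$, let $\bar g$ be the average of these numbers, and let $G=\sum_jg_j^2$. The grader puts the paper of true rank $j$ last with probability $(1+s(g_j-\bar g))/k$, and orders the rest uniformly at random. Both assumptions of Section 2.2 hold for small $s>0$.

Expanding to second order in $s$ gives, for $a\le j$,
$$C=\frac{s^2}{2k}(G-k\bar g^2)+O(s^3),\qquad d(j,a)=\frac{s^2}{2k}\Big((g_j-g_a)^2+\sum_{i=a}^{j-1}(g_{i+1}-g_i)^2\Big)+O(s^3).$$
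Summing geometric series shows that $k\bar g^2\le1$ and that the last parenthesis is at most $(1+k^{-1/2})g_j^2$. Since $\Gamma\le\max_WV_W^\uparrow/2$,
$$\limsup_{s\to0}\frac\Gamma C\le\frac{(1+k^{-1/2})G}{2(G-1)}.$$
As $k\to\infty$ we have $G\to\infty$, and the bound tends to $1/2$. ∎

Theorem 2 also shows that the noise matrix does not determine the exponent, even approximately. For $k\ge4$, take a Mallows model close to uniform, so that $\Gamma$ is close to $0$. Adding $\mathrm{sgn}(\pi)/(2\cdot k!)$ to $\mu(\pi)$ changes neither the noise matrix nor the pairwise probabilities. However, it makes $C$, and hence $\Gamma$, at least a positive constant.

## 4 An optimal scheme

### 4.1 Tools and parameters

We need two lemmas, which are proved in the appendix.

**Lemma 1.** *Suppose that some papers of known order divide $[0,1]$ into $s$ intervals, and let $\beta\le1/2$. We can* test *whether a paper lies in a given interval with $O(\ln(1/\beta))$ bundles, and* search *for its interval with $O(\ln(s/\beta))$ bundles. Given all positions and all earlier reports, each procedure errs with probability at most $\beta$.*

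**Lemma 2.** *For all $m$, $k$, and $q>0$ there is $N=N(m,k,q)$ with the following property. Among any $N$ jointly distributed random variables with values in $[m]$, there are $k$ whose joint law is within total variation distance $q$ of an exchangeable law.*

Fix a periodic sequence of nonempty windows. Let $\bar C,\bar V^\uparrow,\bar V^\downarrow$ be the averages of the three quantities over a period, and let $\bar\Gamma=\min\{\bar C,\bar V^\uparrow/2,\bar V^\downarrow/2\}$. We choose the sequence so that $\bar\Gamma$ is positive and as close to $\Gamma$ as we like.

For a large integer $m$, set
$$\ell=\ln m,\quad A=\lceil\ln\ell\rceil,\quad J=A^4,\quad L=J\ell,\quad M=m^J=e^L,$$
$$t=\ell/\bar\Gamma,\quad\Lambda=\lceil At\rceil,\quad q=\ell^{-1/2},\quad R=\lceil\ell^{3/4}\rceil,\quad\theta=A^{-1/2}.$$
The scheme finds $J$ base-$m$ digits of each position, spending about $t$ bundles per paper on each digit. The choice of $t$ ensures that
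$$t\bar C\ge\ell,\qquad t\bar V^\uparrow\ge2\ell,\qquad t\bar V^\downarrow\ge2\ell. \tag{4}$$

In this section, $O(\cdot)$ hides constants that depend on $\mu$ and the window sequence, while $O_m(\cdot)$ may also depend on $m$. The notation $o(\cdot)$ refers to $m\to\infty$. We choose $n$ after $m$, so any term that is sublinear in $n$ for fixed $m$ is *negligible*.

**Theorem 3.** *For every large $m$ there are $n$ and a procedure for $n$ papers that uses $(1+o(1))nL/\bar\Gamma$ or fewer bundles in expectation, and returns estimates with*
$$\frac1n\sum_v\mathbb E|\hat x_v-X_v|\le e^{-L+o(L)}.$$

### 4.2 Description of the scheme

**Phase 1: anchors.** Take a sample of $s=\lceil n^{1/3}\rceil$ papers. Sort it by comparing every pair $O(\ln n)$ times, at negligible cost. The sample papers of ranks $\lfloor is/M\rfloor$, for $1\le i<M$, are the *anchors*. The $k$ best and the $k$ worst sample papers are the *fillers*. Papers outside the sample are *ordinary*. All comparisons use sample papers to complete their bundles.

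The anchors divide $[0,1]$ into $M$ *cells*, which we name by strings of $J$ digits from $[m]$. A *level-$i$ cell* is the union of the cells with a given prefix of length $i$. The digits $2,\dots,m-1$ are *interior*.

Let $\Omega$ be the event that the sample is sorted correctly and that the $i$-th anchor is within $1/(4M)$ of $i/M$ for every $i$. Its probability tends to $1$ as $n\to\infty$. Under $\Omega$, a level-$i$ cell has length between $\frac12m^{-i}$ and $\frac32m^{-i}$, and the fillers lie in the first and last cells.

The scheme always uses $O_m(n)$ bundles. So the complement of $\Omega$ is negligible for both cost and error, and so are the sample papers. From now on, all probabilities are conditional on $\Omega$, including those that the scheme computes. These are well defined because every report is possible.

**Phase 2: digits.** This phase has $J$ stages, and stage $i$ assigns an $i$-th digit to every ordinary paper.

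A *main bundle* with window $W=\{a,\dots,b\}$ consists of the $a-1$ best fillers, the $k-b$ worst fillers, and $|W|$ ordinary papers, called its *members*. Two papers become *mates* when they are members of the same main bundle. In each stage, a paper is a member of at most $\Lambda$ main bundles. So it always has fewer than $kJΛ$ mates.

Each stage also gives every paper two *credits*, defined below. The *type* of a paper consists of its digits and credits from the earlier stages. A *group* is the set of all papers of one type. Stage $i$ processes the groups one after another, and the main bundles of each group follow the periodic sequence of windows.

The papers of a group $G$ share a presumed level-$(i-1)$ cell. The $m-1$ anchors that split this cell into level-$i$ cells divide $[0,1]$ into $m$ intervals. Let $Z_v\in[m]$ be the index of the interval that contains $X_v$. If the earlier digits of $v$ are correct, then $Z_v$ is its true $i$-th digit. Tests and searches in this phase refer to these intervals and use $\beta=1/\ell$.

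*Learning.* A paper of $G$ is *active* until it receives its $i$-th digit. While there are active papers, choose a maximal set $S$ of them such that, given all reports so far,
$$\Pr[Z_v=1]<q,\qquad\Pr[Z_v=m]<q,\qquad\Pr[Z_u=Z_v]<q$$
for all $v\in S$ and $u\in S\setminus\{v\}$. Then proceed as follows.

- If $|S|\ge kJ\Lambda\,N(m,k,q)$, greedily choose $N(m,k,q)$ papers of $S$, no two of which are mates. Apply Lemma 2 to the conditional law of their $Z$-values. Hand out a main bundle whose members are the first $|W|$ papers of the resulting tuple. A paper that has now been in $\Lambda$ main bundles in this stage receives its digit by a search.
- Otherwise, perform a *sweep*. Each paper of $S$ receives its digit by a search. By maximality, for every other active paper $v$, one of the events $Z_v=1$, $Z_v=m$, or $Z_v=Z_u$ with $u\in S$ had probability at least $q$. Test the corresponding guess, namely $1$, $m$, or the digit found for $u$. If the test accepts, $v$ receives this digit. After the $R$-th sweep, all remaining active papers receive their digits by searches.

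*Padding.* While $G$ has had fewer than $t|G|$ main bundles, hand out another one with members from $G$. The members must have distinct interior $i$-th digits, must not be mates, and must each have been in fewer than $\Lambda$ main bundles in this stage. If there is no such bundle, stop and call the group *stalled*.

*Credits.* The *presumed ranking* $\hat\rho$ of a main bundle places the fillers outside the window in their known order. It places the members inside the window in order of their $i$-th digits, breaking ties arbitrarily. The credits of $v$ are
$$e_i^\uparrow(v)=\sum d(\hat\rho(v),a),\qquad e_i^\downarrow(v)=\sum d(\hat\rho(v),b),$$
where the sums run over the main bundles of stage $i$ that contain $v$.

After stage $J$, the digits of a paper form its *label*. The paper is *mislabelled* if it does not lie in the cell with that name.

**Phase 3: confirmation.** Test each label with $\beta=e^{-\sqrt L}$. A paper is *confirmed* if its test accepts.

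**Phase 4: certification.** For a member $v$ of a main bundle with report $Y$, define the upward and downward *scores*
$$\ln\frac{\mu_{\hat\rho}(Y)}{\mu_{\hat\rho^{\,v\to a}}(Y)}\qquad\text{and}\qquad\ln\frac{\mu_{\hat\rho}(Y)}{\mu_{\hat\rho^{\,v\to b}}(Y)}.$$
A main bundle of stage $i$ is *separated* if its members received distinct interior $i$-th digits. Paper $v$ is *certified* if both of the following hold.

- **(C1)** All but at most $\theta L$ of the Phase 2 bundles containing $v$ are separated main bundles whose members are all confirmed.
- **(C2)** For each $j\in[J]$ and each direction, the scores of $v$ in the stages after $j$ sum to at least $2(J-j)\ell-\theta L$.

A certified paper keeps its label. Every other paper gets a new label from a search among all $M$ cells with $\beta=e^{-L}$. Finally, a paper labelled with the $z$-th cell gets the estimate $\hat x_v=z/M$.

### 4.3 Counting the bundles

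A credit takes at most $(\Lambda+1)^{k^2}$ values. So, for large $m$, the number of groups in stage $i$ is at most
$$m^{i-1}(\Lambda+1)^{2k^2J}\le m^{i-1}\sqrt m. \tag{5}$$
In particular, it does not grow with $n$.

**Lemma 3.** *Let $T$ be the number of main bundles in the learning part for a group $G$. Given the reports received before $G$ is processed,*
$$\mathbb E\,(T-t|G|)_+=O(q\Lambda|G|)+O_m(\sqrt{|G|}).$$

*Proof.* Let $Z=(Z_v)_{v\in G}$. Call a learning bundle *clean* if the $Z$-values of its members are distinct and interior. Given the earlier reports, it is clean with probability $1-O(q)$. When it is clean, its members lie between the two sets of fillers, and $Z$ determines its true ranking $\rho$.

Under an exchangeable law, the order of distinct values is uniform. Therefore, given the earlier reports, the law $p$ of the next report is within distance $O(q)$ of $\nu$. All report probabilities are at least $e^{-\kappa}$, so $|\ln(p/\nu)|=O(q)$. For a clean bundle, this gives
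$$\mathrm{KL}(\mu_\rho\|p)\ge C_W-O(q). \tag{6}$$

Now number all bundles of the learning part, including those of tests and searches. Let $\Phi_s$ be the logarithm of the conditional probability of the true value of $Z$ after $s$ of them. By Bayes' rule,
$$\Phi_s-\Phi_{s-1}=\ln\frac{\Pr[Y_s\mid Z,\text{earlier reports}]}{\Pr[Y_s\mid\text{earlier reports}]}\in[-\kappa,\kappa].$$
Let $D_s$ be the mean of this increment given $Z$ and the earlier reports. It is a relative entropy, so $D_s\ge0$. For a clean learning bundle, it is the left side of (6).

The martingale $\sum_s(\Phi_s-\Phi_{s-1}-D_s)$ has $O_m(|G|)$ bounded increments. Its final value thus has expected absolute value $O_m(\sqrt{|G|})$. We always have $\Phi_s\le0$. Since $Z$ has $m^{|G|}$ possible values, $\Pr[-\Phi_0>|G|\ell+x]\le e^{-x}$. Together, these facts give
$$\mathbb E\Big(\sum_sD_s-|G|\ell\Big)_+=O_m(\sqrt{|G|}).$$

If $T'$ learning bundles are not clean, then (6) gives $\sum_sD_s\ge\bar CT-O(1+qT+T')$. Finally, $T\le\Lambda|G|$, $\mathbb ET'=O(q\Lambda|G|)$, and $\ell\le t\bar C$ by (4). The lemma follows. ∎

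Call a bundle *regular* if it is a separated main bundle whose members are all correctly labelled and confirmed. The presumed ranking of a regular bundle is its true ranking.

**Lemma 4.** *Each paper is mislabelled or unconfirmed with probability $O(J\ell^{-1/4})$. In expectation, Phases 1–3 use at most $(1+O(1/A))nJt$ bundles, and $O(nL/A)$ bundles of Phase 2 are not regular.*

*Proof.* A paper is labelled correctly unless one of its own at most $J(R+1)$ tests and searches errs. Adding the error probability of Phase 3 gives the first claim.

A group has at most $\max\{T,\lceil t|G|\rceil\}$ main bundles. By Lemma 3 and (5), each stage therefore has at most $nt+O(n\ell/A)$ main bundles in expectation.

The tests of a stage cost $O(nR\ln\ell)=O(n\ell/A)$ bundles. Each search costs $O(\ell)$ bundles, and searches occur in three ways.

- The sets $S$ of the sweeps contain $O_m(1)$ papers in total.
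- At most $kT/\Lambda$ papers of a group reach the cap $\Lambda$ during learning. This is $O(n/A)$ papers per stage in expectation.
- In a sweep, each active paper receives a digit with conditional probability at least $q-2/\ell\ge q/2$. So at most $n(1-q/2)^R=O(n/A)$ papers survive $R$ sweeps in expectation.

Thus the tests and searches of Phase 2 cost $O(nL/A)$ bundles in expectation. Phase 3 costs $O(n\sqrt L)$.

A main bundle that is not regular either has a mislabelled or unconfirmed member, or is a learning bundle that is not clean. The expected number of such bundles is $O(J\ell^{-1/4}+q)\,nJ\Lambda=O(nL/A)$. ∎

### 4.4 Almost every paper is certified

Learning may distribute the bundles of a group very unevenly. The next lemma shows that grouping by type evens this out over the stages, however the bundles were chosen. In this subsection, $\mathbb E_v$ denotes expectation over both the run and a uniformly random ordinary paper $v$. We treat the downward direction; the upward one is symmetric.

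**Lemma 5.** $\displaystyle\mathbb E_v\max_{j\in[J]}\Big(2(J-j)\ell-\sum_{i>j}e_i^\downarrow(v)\Big)_+=O(L/A).$

*Proof.* Let $\bar e_i(v)$ be the average of $e_i^\downarrow$ over the stage-$i$ group of $v$. Fix the entire run, so that only $v$ is random. The type of $v$ after stage $i$ determines both its stage-$i$ group and $e_i^\downarrow(v)$. Hence the differences $e_i^\downarrow(v)-\bar e_i(v)$ form a martingale difference sequence with respect to the successive types of $v$. They are bounded by $\kappa\Lambda$, so Doob's inequality gives
$$\mathbb E_v\max_j\Big|\sum_{i>j}\big(e_i^\downarrow(v)-\bar e_i(v)\big)\Big|=O(\Lambda\sqrt J)=O(L/A).$$

A main bundle with window $W$ distributes exactly $V_W^\downarrow$ downward credit among its members. So, by (4), a group $G$ that is not stalled has
$$\bar e_i\ge t\bar V^\downarrow-O(1/|G|)\ge2\ell-O(1/|G|).$$
By (5), the last term is negligible on average. It remains to show that the stalled groups of each stage contain $O(n/A)$ papers in expectation.

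In a stalled group, at most $kt|G|/\Lambda\le|G|/2$ papers have reached the cap. Suppose that $k$ interior digits were each held by at least $k^2J\Lambda$ papers below the cap. Then another padding bundle could be formed greedily. So all but $O_m(1)$ of the papers below the cap hold one of at most $k+1$ digits. Those that are correctly labelled lie in at most $k+1$ level-$i$ cells.

With probability tending to $1$ as $n\to\infty$, every level-$i$ cell contains at most $2nm^{-i}$ papers. By (5) and Lemma 4, the stalled groups therefore contain $O(n/\sqrt m+nJ\ell^{-1/4})=O(n/A)$ papers in expectation. ∎

**Lemma 6.** *The expected fraction of papers that are not certified is $O(\theta)$.*

*Proof.* By Lemma 4, a random paper is in $O(L/A)$ non-regular bundles of Phase 2 in expectation. By Markov's inequality, (C1) fails with probability $O(1/(A\theta))=O(\theta)$.

For (C2), define the *true score* of $v$ in a main bundle by using the true ranking $\rho$ in place of $\hat\rho$. Given all positions and earlier reports, its mean is $d(\rho(v),b)$. Paper $v$ is in at most $J\Lambda$ main bundles. By Doob's inequality, the largest deviation of a partial sum of its true scores from the corresponding sum of means has expectation $O(\sqrt{J\Lambda})=O(L/A)$.

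In a regular bundle, the score equals the true score and the credit equals its mean. Each other bundle changes the sums by $O(1)$. Combining this with Lemma 5, the largest shortfall of the score sums below $2(J-j)\ell$ has $\mathbb E_v$-expectation $O(L/A)$. Markov's inequality completes the proof. ∎

### 4.5 Certified papers are accurate

So far, our probability bounds have been far larger than $e^{-L}$. The next lemma supplies the exponential guarantee.

**Lemma 7.** *For every ordinary paper $v$,*
$$\mathbb E\big[|\hat x_v-X_v|\cdot\mathbf 1\{v\text{ is certified}\}\big]\le e^{-L+o(L)}.$$

*Proof.* Let $\mathcal H$ be the reports of Phases 1 and 2. Call a bundle containing $v$ *good* if it is a separated main bundle whose members other than $v$ are correctly labelled. Let $\mathcal G$ be the event that (C2) holds and that all but at most $2\theta L$ of the Phase 2 bundles containing $v$ are good. This event is determined by $\mathcal H$ and the positions $X_{-v}$ of the other papers.

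Each mate of $v$ shares exactly one main bundle with $v$. So, if $v$ is certified and $\mathcal G$ fails, more than $\theta L$ mislabelled mates of $v$ were confirmed. Given $X$ and $\mathcal H$, the tests of Phase 3 are independent. This therefore has probability at most
$$\big(kJ\Lambda\,e^{-\sqrt L}\big)^{\theta L}\le e^{-L}.$$
The probability that $v$ does not lie between the two sets of fillers is negligible. It remains to bound the error of the Phase 2 label when $\mathcal G$ holds and $v$ lies between the fillers.

Condition on values of $\mathcal H$ and $X_{-v}$ for which $\mathcal G$ holds. The bundles are chosen as functions of the reports. Hence the conditional density of $X_v$ is proportional to
$$f(x)=\prod_{B\ni v}\mu_{\rho_B(x)}(Y_B),$$
where the product is over Phase 2 and $\rho_B(x)$ is the true ranking of $B$ when $X_v=x$.

Let $[0,1]=I_0\supset I_1\supset\dots\supset I_J$ be the cells of levels $0,\dots,J$ named by the label of $v$. Take $x\in I_J$, and take a point $x'\in I_{j-1}\setminus I_j$ between the fillers. Assume that $x'$ lies to the right of $I_j$; the other case uses upward scores.

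For a good bundle $B$ of stage $i$, we have $\rho_B(x)=\hat\rho$. There are two main cases for $x'$.

- If $i<j$, then $x'\in I_i$, so $\rho_B(x')=\hat\rho$. The bundle contributes nothing to $\ln(f(x)/f(x'))$.
- If $i>j$, then the other members lie in $I_{i-1}\subseteq I_j$, so $\rho_B(x')=\hat\rho^{\,v\to b}$. The bundle contributes exactly its downward score.

At most $\Lambda+2\theta L$ other bundles contain $v$, and their contributions and scores lie in $[-\kappa,\kappa]$. By (C2),
$$\ln\frac{f(x)}{f(x')}\ge2(J-j)\ell-o(L).$$

Since $I_J$ has length at least $m^{-J}/2$, the conditional density at $x'$ is at most $2m^Jm^{-2(J-j)}e^{o(L)}$. The length of $I_{j-1}$ and the distance of its points from the estimate are both at most $2m^{-(j-1)}$. Points of $I_J$ are within $2/M$ of the estimate. So the conditional expected error from positions between the fillers is at most
$$\frac2M+\sum_{j=1}^J8\,m^{-2(j-1)}\,m^J\,m^{-2(J-j)}\,e^{o(L)}=\frac{2+8Jm^2e^{o(L)}}{M}=e^{-L+o(L)}.\qquad∎$$

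### 4.6 Putting everything together

*Proof of Theorem 3.* By Lemma 4, Phases 1–3 use at most $(1+o(1))nL/\bar\Gamma$ bundles in expectation. By Lemma 6, Phase 4 uses $O(\theta nL)=o(nL)$. Lemma 7 bounds the error of certified papers. The search of Phase 4 has expected error at most $2/M+e^{-L}$. ∎

*Proof of the upper bound in Theorem 1.* Choose the window sequence so that $\bar\Gamma>\Gamma-\delta/2$. Given $r$, choose the largest $m$ for which the bound of Theorem 3 is at most $r-1$ bundles per paper. Consecutive values of $L$ have ratio tending to $1$, so $L=(\bar\Gamma-o(1))r$.

Split the population into blocks of the size given by Theorem 3, and run the procedure independently in each block. Give arbitrary estimates to the boundedly many papers left over, and rank all papers by their estimates. Abort if more than $r(n-k)$ bundles would be needed. By the law of large numbers, the probability of aborting tends to $0$ as $n\to\infty$.

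Let $\xi_v=|\hat x_v-X_v|$. If $u$ and $v$ are misordered, then $|X_u-X_v|\le2\max\{\xi_u,\xi_v\}$. When they belong to different blocks, $X_u$ is uniform and independent of $(X_v,\xi_v)$, and vice versa. So they are misordered with probability at most $4\mathbb E\xi_u+4\mathbb E\xi_v$. The remaining pairs form a vanishing fraction of all pairs. The error is therefore at most $e^{-L+o(L)}\le e^{-(\Gamma-\delta)r}$ for large $r$ and $n$. ∎

## 5 Open problems and further research

We have determined the best exponential rate at which imperfect graders can reveal the ground truth. Our scheme relies on Ramsey's theorem and on exact conditional probabilities, so its population requirement and running time grow extremely fast with $r$. Can the same exponent be attained in polynomial time, with a population polynomial in $1/\varepsilon$ and few rounds of adaptivity? A Swiss-system scheme, which bundles papers with similar records, is a natural candidate.

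Our scheme also grades a few papers much more often than the rest. If every paper must be graded exactly $kr$ times, the lower bound on the error still applies, but rare failures can no longer be repaired with extra bundles. We do not know the exponent in that case.

Finally, we have assumed that all graders follow one noise model. When students differ in ability, a scheme could learn whom to trust. When they are strategic, it must also account for the influence of a report on later bundles.

## A Proofs of the auxiliary lemmas

*Proof of Lemma 1.* To compare two papers, bundle them with any $k-2$ others. Whatever the positions are, the report orders them correctly with probability at least $1/2+\gamma$, where $\gamma>0$ depends only on $\mu$. A test takes majority votes against the papers at the ends of the interval.

The search is that of Feige et al. [1994]. Build a balanced binary tree on the intervals, and extend each leaf by an infinite path of copies of itself. At each step, test whether the paper lies in the interval of the current node. If not, move to the parent. Otherwise, move to the child indicated by a majority vote, or to the only child on a path.

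With a constant number of bundles, each step moves towards the correct path, or further along it, with conditional probability at least $3/4$. By Azuma's inequality, after $O(\ln(s/\beta))$ steps the walk is on the correct path with probability at least $1-\beta$. ∎

*Proof of Lemma 2.* We use the theorem of Ryll-Nardzewski [1957]: if, for every $j$, all increasing $j$-tuples of an infinite sequence of random variables have the same law, then the sequence is exchangeable.

Suppose that there are arbitrarily large families without the required tuple. Fix $h\ge k$. Partition the distributions on $[m]^h$ into finitely many classes of diameter at most $1/h$ in total variation. Colour each increasing $h$-tuple of a large family by the class of its law. By Ramsey's theorem, there are $2h$ variables all of whose increasing $h$-tuples have the same colour.

Keep the first $h$ of these variables. Every increasing $j$-tuple among them is the beginning of an increasing $h$-tuple among the $2h$. So the laws of any two such $j$-tuples are within distance $1/h$.

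Let $h\to\infty$ along a subsequence on which the law of the first $j$ kept variables converges for every $j$. The limit is an infinite sequence that satisfies the hypothesis of Ryll-Nardzewski's theorem, so it is exchangeable. For large $h$ in the subsequence, the law of the first $k$ kept variables is therefore within $q$ of an exchangeable law, a contradiction. ∎
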